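# A Square-Root Law for Cayley Filters with Truncated Jacobi Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** CayleyNets filter graph signals with rational functions of the Laplacian, and reach linear complexity by replacing each inversion with $K$ Jacobi iterations. A filter of order $r$ then costs $r(K+1)$ neighbor exchanges, and training is expected to make up for the truncation. We determine, up to constant factors, how much any choice of parameters can make up. We work with normalized Laplacians and measure errors uniformly on $[0,2]$. Whatever its zoom and however large its coefficients, a truncated filter is within any fixed small relative error of a Chebyshev filter of order $\mathcal O(r\sqrt{K+1})$. This order is optimal, and we also find its optimal dependence on the error. Moreover, for large $r$ and $H$, reproducing a fixed nonconstant Cayley filter at zoom $H$ to a fixed small accuracy takes $K+1\asymp\max\{1,H/r^2\}$ with the best parameters. Without retraining, the worst case takes order $H^2$ iterations.

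## 1 Introduction

Spectral graph convolutional networks learn functions of a graph Laplacian. In tasks such as community detection, the useful functions vary quickly near frequency zero, and polynomial filters [4] need high order to follow them. The CayleyNets of Levie, Monti, Bresson and Bronstein [8] address this with rational filters, whose learnable *spectral zoom* magnifies the low frequencies.

On large graphs, the inversions in these filters are replaced by a few Jacobi iterations. Levie et al. bound the resulting error [8, Proposition 1], and argue that in practice the learned coefficients compensate for it [8, Section 3.4]. In this paper we find how far such compensation can go.

### 1.1 Related work

A filter of order $r$ with $K$ Jacobi iterations reaches $r(K+1)$ hops [8]. Bianchi et al. [3] pointed out that it is a polynomial filter of about this order, and we know of no smaller bound on its effective order. Balcilar et al. [2] described the frequency profiles of exact Cayley filters. For a different unrolled architecture, Hosseini [7] showed that the realizable filters form a measure-zero set among polynomials of the same degree. Such a dimension count does not decide whether a lower degree would suffice.

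The square root in our results goes back to Newman and Rivlin [10], who showed that $x^N$ is well approximated in degree $\mathcal O(\sqrt N)$; see also [11]. For polynomials in $x^N$, which are limits of our filters at infinite zoom, our derivative bound is essentially Newman's inequality for Müntz polynomials [9].

At finite zoom, a truncated filter is a harmonic polynomial restricted to an algebraic curve. Flatto, Newman and Shapiro [6] studied the curves on which a harmonic function can vanish, and our use of complex parameter values is in the spirit of their work. Bernstein inequalities on algebraic curves were studied by Fefferman and Narasimhan [5]. Our problem requires the sharp dependence on the degree of the curve, uniformly as the curve degenerates.

### 1.2 Main contribution

For normalized Laplacians, we prove a growth inequality for truncated Cayley filters that is uniform in the zoom and in the coefficients. At fixed relative accuracy on $[0,2]$, it lowers the bound on their effective polynomial order from $r(K+1)$ to $\mathcal O(r\sqrt{K+1})$, and we give matching examples. We deduce matching bounds on the number of Jacobi iterations needed to reproduce a zoomed filter after optimal retraining.

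### 1.3 Notation

Throughout, $r\ge1$, $K\ge0$ and $N=K+1$. We write $\|g\|=\max_{[0,2]}|g|$, and $E_n(g)$ for the distance in this norm from $g$ to the real polynomials of degree at most $n$. $T_r$ is the Chebyshev polynomial of degree $r$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ are absolute unless stated otherwise. The longer proofs are in the appendices.

## 2 Spectral filters on graphs

### 2.1 Polynomial filters

Let $\boldsymbol\Delta$ be the normalized Laplacian of an undirected weighted graph without loops or isolated vertices. Its diagonal entries equal $1$ and its spectrum lies in $[0,2]$. The spectra of cycles are dense in this interval, so for continuous $g$ the norm $\|g\|$ is the supremum of $\|g(\boldsymbol\Delta)\|_2$ over all graphs. Our results also cover unnormalized Laplacians of regular graphs, by rescaling.

A polynomial, or Chebyshev, filter of order $n$ costs $n$ neighbor exchanges. We use three classical facts.

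*Bernstein–Walsh bounds* [12]. Let $q$ be a polynomial of degree at most $n$.

- If $|q|\le1$ on $[-1,1]$, then $|q(\cos(\theta+iy))|\le e^{n|y|}$.
- If $|q|\le1$ on a disc, then $|q|\le t^n$ on the concentric disc $t\ge1$ times larger.
- If $|q|\le1$ on an arc or segment $\gamma$, then $|q(u)|\le(A_\gamma(1+|u|))^n$ for all $u\in\mathbb C$.

*Akhiezer's theorem* [1]. If $g$ is a real polynomial and $y>0$, then
$$E_n(g)\le\frac8\pi\,e^{-ny}\max_\theta|g(1-\cos(\theta+iy))|.\tag{1}$$

*Jackson's theorem* [1]. An even, $2\pi$-periodic, $1$-Lipschitz function is within $\mathcal O(1/r)$ of a polynomial of degree at most $r$ in $\cos\theta$.

### 2.2 Cayley filters

Let $\mathcal C(v)=(v-i)/(v+i)$. The Cayley filter with zoom $h>0$ and coefficients $c_0\in\mathbb R$, $c_1,\dots,c_r\in\mathbb C$ has response $c_0+2\operatorname{Re}\sum_{j=1}^rc_j\,\mathcal C(h\lambda)^j$.

The Jacobi scheme of [8] applies $\mathcal C(h\boldsymbol\Delta)$ to $\mathbf f$ approximately. It starts from $\mathbf b=(h+i)^{-1}(h\boldsymbol\Delta-i\mathbf I)\mathbf f$ and repeats $\mathbf y\mapsto a(\mathbf I-\boldsymbol\Delta)\mathbf y+\mathbf b$ a total of $K$ times, where $a=h/(h+i)$. It therefore replaces $\mathcal C(h\lambda)$ by
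$$\widetilde{\mathcal C}(\lambda)=\frac{h\lambda-i}{h+i}\sum_{l=0}^{K}a^l(1-\lambda)^l=\mathcal C(h\lambda)\big(1-a^N(1-\lambda)^N\big).\tag{2}$$
We omit the optional renormalization of the iterates in [8], which makes the filter nonlinear.

## 3 Truncated Cayley filters

**Definition 1.** $\mathcal J_{r,K}$ is the set of functions
$$g(\lambda)=c_0+2\operatorname{Re}\sum_{j=1}^rc_j\,\widetilde{\mathcal C}(\lambda)^j,\qquad\lambda\in\mathbb R,$$
over all $h>0$ and all coefficients. Each is a real polynomial of degree at most $rN$, and is extended to $\mathbb C$ as such.

This set contains every filter that training can produce. By (2), $\widetilde{\mathcal C}(\lambda)\to1-(1-\lambda)^N$ coefficientwise as $h\to\infty$. Hence
$$P\big((1-\lambda)^N\big)\text{ lies in the closure of }\mathcal J_{r,K}\text{ for every real }P\text{ of degree at most }r.\tag{3}$$

### 3.1 Analytic properties

For moderate coefficients, the square root has a short explanation with explicit constants.

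**Proposition 2.** Every $g\in\mathcal J_{r,K}$ satisfies $E_n(g)\le6\cdot17^r\,e^{-0.96\,n/\sqrt N}\sum_{j\ge1}|c_j|$.

*Proof.* The ellipse $|\lambda|+|\lambda-2|\le2+1/N$ corresponds in (1) to $y=2\operatorname{arsinh}\frac1{2\sqrt N}\ge0.96/\sqrt N$. It suffices to show that $|\widetilde{\mathcal C}|\le17$ on it. There $X=a(1-\lambda)$ satisfies $|X|^l\le\sqrt e$ for $l\le N$.

If $h\ge N/4$, the identity $\widetilde{\mathcal C}=1-X^N-\frac{2i}{h+i}\sum_{l<N}X^l$ gives the bound $1+9\sqrt e<17$.

If $h<N/4$, note that $|\lambda|+|\lambda-2|$ is $2$-Lipschitz and is at least $2+1/h$ at $\lambda=-i/h$. Thus $|h\lambda+i|\ge3/8$ on the ellipse, and $|\widetilde{\mathcal C}|\le(1+\frac{16}3)(1+\sqrt e)<17$. ∎

Proposition 2 does not limit compensation, because a bounded filter can have arbitrarily large coefficients. For example, $\|\operatorname{Im}\widetilde{\mathcal C}\|\to0$ as $h\to\infty$. Cancellation between large terms could conceivably expose components of degree close to $rN$. Our main estimate rules this out.

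**Theorem 3.** There is an absolute constant $A$ such that, for all $r,K$, all $g\in\mathcal J_{r,K}$ and all real $\theta,y$,
$$|g(1-\cos(\theta+iy))|\le\|g\|\exp\Big(Ar\big(\sqrt N\,|y|+Ny^2\big)\Big).$$

For a general polynomial of degree $rN$, the exponent is $rN|y|$. The constant $A$ given by our proof is very large.

### 3.2 Spectral zoom

A bounded exact Cayley filter can be made arbitrarily steep by increasing $h$. Truncation puts a ceiling on the slope.

**Corollary 4.** Every $g\in\mathcal J_{r,K}$ satisfies $\|g'\|\lesssim r^2N\|g\|$. No factor smaller than $r^2N$ is possible.

*Proof.* For $y=1/(r\sqrt N)$, Theorem 3 gives $|g|\le e^{2A}\|g\|$ on an ellipse at distance $\cosh y-1\ge y^2/2$ from $[0,2]$. Cauchy's estimate gives the bound. For sharpness, take $P=T_r$ in (3), which has slope $-r^2N$ at $\lambda=0$. ∎

A Chebyshev filter with the same number of exchanges attains the factor $r^2N^2$.

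### 3.3 Complexity and localization

**Theorem 5.** For $0<\epsilon\le1/10$, let $n^*$ be the least $n$ such that $E_n(g)\le\epsilon\|g\|$ for every $g\in\mathcal J_{r,K}$. Then
$$n^*\asymp\min\Big\{rN,\ \sqrt{rN\big(r+\log(1/\epsilon)\big)}\Big\},$$
and $n^*\ge r\sqrt N/5$.

A polynomial filter of order $n^*$ reaches only $n^*$ hops. So, on every graph, the response of $g(\boldsymbol\Delta)$ to a unit impulse has $L_2$ norm at most $\epsilon\|g\|$ beyond that radius. For truncated filters, this improves the radius $rN$ used in the proof of [8, Theorem 4].

### 3.4 Numerical properties

Suppose we want an exact Cayley filter with zoom $H$, and we keep its parameters when truncating. By (2), the errors of $\operatorname{Re}\mathcal C(H\lambda)$ and $\operatorname{Im}\mathcal C(H\lambda)$ at $\lambda=0$ are the real and imaginary parts of $a^N$. Since $|a|^N\ge e^{-N/(2H^2)}$, making both at most $\epsilon$ requires
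$$N\ge2H^2\log\frac1{\sqrt2\,\epsilon}.$$
Thus the rate in [8, Proposition 1] cannot be improved without retraining. The next theorem lets both the coefficients and the zoom be chosen anew.

**Theorem 6.** Let $\psi:[0,\infty)\to\mathbb R$ be continuous with a finite limit at infinity, and let $0<2\epsilon<\sup\psi-\inf\psi$. Let $K^*$ be the least $K$ for which some $g\in\mathcal J_{r,K}$ satisfies $\|g-\psi(H\,\cdot)\|\le\epsilon$. Then, for $r\ge r_0$ and $H\ge H_0$,
$$K^*+1\asymp\max\{1,\,H/r^2\}.$$
Here $r_0$, $H_0$ and the implied constants depend only on $\psi$ and $\epsilon$. The lower bound holds for all $r\ge1$.

The theorem applies when $\psi$ is any nonconstant Cayley filter with zoom $1$. At a fixed order $r\ge r_0$, retraining reduces the number of iterations from order $H^2$ to order $H$, and no further.

### 3.5 Cayley vs Chebyshev

*Exchanges.* In the setting of Theorem 6, every successful filter has $r^2N\gtrsim H$, and so costs $rN\gtrsim\sqrt{HN}$ exchanges. The optimal order $\sqrt H$ is attained at $K=0$, where the filters are polynomials of order $r$. It is lost if $K$ grows with $H$.

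*Parameters.* A truncated Cayley filter reaches the same target with a bounded number of parameters, whereas a Chebyshev filter needs order $\sqrt H$ by Markov's inequality. Theorem 6 gives the price of this economy: for $r_0\le r\le\sqrt H$, using $\mathcal O(r)$ parameters costs order $H/r$ exchanges.

## 4 Results

We ran no new experiments, but the community detection experiment of [8, Figure 4] varies both $r$ and $K$. All its values of $N$ are even. For even $N$, the limit filter $T_r(2(1-\lambda)^N-1)$ has norm $1$ and slope $-2r^2N$ at zero. This suggests $r\sqrt{2N}$ as the equivalent Chebyshev order.

**Table 1.** Mean accuracy (%) from the plot data of [8, Figure 4], with the equivalent order in parentheses.

| $r$ | ChebNet | $K=1$ | $K=5$ | $K=9$ | $K=13$ |
|---|---|---|---|---|---|
| 1 | 32.3 (1) | 41.5 (2) | 46.8 (3.5) | 60.3 (4.5) | 63.3 (5.3) |
| 3 | 37.7 (3) | 71.5 (6) | 86.0 (10.4) | 88.7 (13.4) | 90.8 (15.9) |
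| 5 | 63.1 (5) | 82.9 (10) | 88.8 (17.3) | 92.1 (22.4) | 94.0 (26.5) |
| 7 | 74.2 (7) | 88.4 (14) | 91.3 (24.2) | 94.2 (31.3) | 96.4 (37.0) |
| 9 | 80.6 (9) | 90.2 (18) | 94.1 (31.2) | 96.9 (40.2) | 97.3 (47.6) |
| 11 | 85.4 (11) | 92.2 (22) | 96.5 (38.1) | 97.7 (49.2) | 97.4 (58.2) |
| 13 | 86.9 (13) | 93.1 (26) | 97.1 (45.0) | 97.6 (58.1) | 98.1 (68.8) |

Accuracy follows the equivalent order closely across the columns. The pairs $(r,K)=(11,1)$ and $(5,9)$ use 22 and 50 exchanges, yet have nearly the same equivalent order and accuracy. The pairs $(7,1)$ and $(1,13)$ both use 14 exchanges, and differ by 25 points. This is an empirical observation. Our theorems do not concern classification accuracy, and the constant in Theorem 3 is too large to be informative at these sizes.

## 5 Conclusion

For normalized Laplacians and fixed uniform accuracy, the $r(K+1)$ exchanges of a truncated Cayley filter do the work of at most order $r\sqrt{K+1}$ Chebyshev exchanges, and this is attained. Learned coefficients can compensate for inexact inversion, to the extent given by Theorem 6. We leave open the best constant, and the case of unnormalized Laplacians of irregular graphs, where the truncated filter need not be a function of the Laplacian.

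## Appendix A. Proof of Theorem 3

The Bernstein–Walsh bound $e^{rN|y|}$ proves the theorem when $N$ is bounded and when $|y|\ge1/2$. We may thus assume that $N$ exceeds a large absolute constant, that $0\le y\le1/2$, and that $g\ne0$.

### A.1 Change of variable

Write $h=\cot\phi$ with $0<\phi<\pi/2$, and set $\kappa=\cos\phi$, $\omega=e^{-iN\phi}$ and $z=\kappa(1-\lambda)$. Then $\mathcal C(h\lambda)$ and $\widetilde{\mathcal C}(\lambda)$ become
$$C(z)=\frac{z-e^{-i\phi}}{z-e^{i\phi}}=1+\frac{2i\sin\phi}{z-e^{i\phi}},\qquad w(z)=C(z)(1-\omega z^N).$$
With $p(u)=\sum_{j=1}^rc_ju^j$, the filter becomes the polynomial
$$F(z)=c_0+p(w(z))+\overline{p(w(\bar z))}.$$
Let $k=\max\{\kappa,1/2\}$, and normalize so that $\max_{[-k,k]}|F|=1$. Define
$$B=200,\qquad\tau=2N\tan\frac\phi2,\qquad\vartheta=\frac{\tau B}{(\tau+B)^2},\qquad s=\max\{1,\phi\sqrt N\}.$$
Then $N\phi\le\tau\le2N\phi$ and $\vartheta\asymp\min\{\tau,1/\tau\}$. For $b\ge1$ and $\rho>0$, let
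$$\mathcal E_b=\{z:|z-k|+|z+k|\le2+2b/N\},$$
$$L(b)=\log\max_{\mathcal E_b}|F|\ge0,\qquad M(\rho)=\max_{|u|\le\rho}|p(u)|.$$
We will prove
$$L(b)\lesssim r(s+b)\qquad(b\ge1).\tag{4}$$

The function $\ell(y)=\log\max_\theta|F(k\cos(\theta+iy))|$ is convex by Hadamard's theorem, and $\ell(0)=0$. Also $\ell(y)=L(b)$ when $k\cosh y=1+b/N$. Let $y_1$ and $Y$ correspond to $b=3B$ and $b=6B$.

Since $1-k\asymp\phi^2$, we have $Y\asymp s/\sqrt N\lesssim1$. The mean value theorem gives $Y-y_1\ge3B/(N\sinh Y)$, so $1-y_1/Y\gtrsim s^{-2}$. Convexity gives $\ell(y_1)\le(y_1/Y)\ell(Y)$, and hence
$$L(6B)\lesssim s^2\big(L(6B)-L(3B)\big).\tag{5}$$

### A.2 Two lemmas

**Lemma 7.** On $\mathcal E_b$ we have $|z|^N\le e^b$, $\ |w(z)-(1-z^N)|\le3N\phi e^b$, and $|w(z)|\le162e^{2b}$.

*Proof.* The first bound follows from $|z|\le1+b/N$. For the second, write
$$w-(1-z^N)=(1-\omega)z^N+2i\sin\phi\,\frac{1-\omega z^N}{z-e^{i\phi}}.$$
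Here $|1-\omega|\le N\phi$, and the fraction has modulus $|\sum_{l<N}(e^{-i\phi}z)^l|\le Ne^b$.

The third bound follows from the first two if $N\phi\le40b$. Otherwise we use
$$|e^{i\phi}-k|+|e^{i\phi}+k|\ge2+\phi/10.$$
Indeed, for $\phi\le\pi/3$ the left side is $\sin\phi+\sqrt{4-3\sin^2\phi}\ge2+\sin\phi(1-\sin\phi)\ge2+0.11\phi$. For $\phi>\pi/3$ it is at least $(\sqrt3+\sqrt7)/2>2.18$. Hence on $\mathcal E_b$ we have $|z-e^{i\phi}|\ge\phi/20-b/N\ge\phi/40$, and so $|C|\le81$. ∎

Since $|w(0)|=1$, we have $|c_0|\le1+2M(1)$. Also $M(\rho)\le(\rho/2)^rM(2)$ for $\rho\ge2$. Lemma 7 thus gives
$$L(b)\lesssim\log^+M(2)+rb.\tag{6}$$

The next lemma limits cancellation between the terms of $F$, with a loss independent of $r$.

**Lemma 8.** $\vartheta M(2)\le e^{L(3B)}$.

*Proof.* Let $t_0=B(1+i)$. For $|t-t_0|\le10$, put $z=e^{t/N}$ and $\sigma=2N\frac{z-1}{z+1}$. For large $N$ we have $|\sigma-t|\le1$ and $|z-1|\le3B/N$. Thus $z\in\mathcal E_{3B}$ and $\operatorname{Re}\sigma,\operatorname{Im}\sigma\in[0.9B,1.1B]$.

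From $z=\frac{2N+\sigma}{2N-\sigma}$ and $e^{i\phi}=\frac{2N+i\tau}{2N-i\tau}$ we get
$$e^{i\phi}C(z)=Q:=\frac{\sigma+i\tau}{\sigma-i\tau}.$$
With $w_0=-e^{-i\phi}$ and $\beta_\pm=2\sigma/(\sigma\pm i\tau)$, it follows that
$$\begin{aligned}e^{i\phi}(w(z)-w_0)&=-\omega e^tQ\,(1-\bar\omega e^{-t}\beta_+),\\ \overline{e^{i\phi}(w(\bar z)-w_0)}&=-\bar\omega e^tQ^{-1}(1-\omega e^{-t}\beta_-).\end{aligned}\tag{7}$$

We first show that $w(\bar z)$ is closer to $w_0$ than $w(z)$ is. Since $|\sigma-i\tau|\ge\max\{0.9B,\tau-1.1B\}$,
$$(\tau+B)/4\le|\sigma-i\tau|\le|\sigma+i\tau|\le2(\tau+B).$$
Therefore $1\le|Q|\le8$, and
$$|Q|^{-2}=1-\frac{4\tau\operatorname{Im}\sigma}{|\sigma+i\tau|^2}\le1-0.9\vartheta,\qquad|\beta_\pm|\le\frac{16B}{\tau+B},\qquad|\beta_+-\beta_-|\le128\vartheta.$$
As $|\omega-\bar\omega|\le2\min\{1,\tau\}$, we get $|\bar\omega\beta_+-\omega\beta_-|\le32(B+5)\vartheta$. Now (7) and $|e^{-t}|\le e^{-190}$ give
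$$\frac{|w(\bar z)-w_0|}{|w(z)-w_0|}\le(1-0.9\vartheta)\big(1+64(B+5)e^{-190}\vartheta\big)\le1-\frac\vartheta2.\tag{8}$$

Next we show that $w(z)$ covers a circle. Both $\sigma\pm i\tau$ have positive real part, so $Q(1-\bar\omega e^{-t}\beta_+)=e^{\chi(t)}$ with $\chi$ holomorphic and $|\chi|\le5$. Since $10-\pi>5$, Rouché's theorem shows that $t+\chi(t)$ takes every value $t_0+i\theta$ with $|\theta|\le\pi$. By (7), $w(z)$ takes every value on the circle $|u-w_0|=e^B$.

Let $V(u)=\operatorname{Im}(p(u)-p(w_0))$, and let $\mu$ be its maximum on this circle. Choose $z$ so that $w(z)$ is a maximizer. The harmonic function $\mu-V$ is nonnegative in the disc and equals $\mu$ at the center. By (8) and Harnack's inequality,
$$\operatorname{Im}F(z)=\mu-V(w(\bar z))\ge\vartheta\mu/4.$$
The Borel–Carathéodory inequality gives $|p(u)-p(w_0)|\le6\mu/(e^B-3)$ for $|u-w_0|\le3$. Since $p(0)=0$, we obtain $M(2)\le12\mu/(e^B-3)\le\mu/4$, which proves the lemma. ∎

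We now prove (4) in three cases. The absolute constant $A_0$ is fixed in the second.

### A.3 The case $\tau\le1$

Here $s=1$, and Lemma 8 gives $\tau M(2)\lesssim e^{L(3B)}$. Let $P(u)=c_0+p(u)+\overline{p(\bar u)}$, a polynomial of degree at most $r$. On the disc of radius $\rho=162e^{2b}$, Cauchy's estimate gives $|p'|\le M(2\rho)\le\rho^rM(2)$. By Lemma 7, on $\mathcal E_b$,
$$|F(z)-P(1-z^N)|\le6\tau e^b\rho^rM(2)\le e^{L(3B)+\mathcal O(rb)}.\tag{9}$$

Since $k^N\ge1-N\phi^2/2\ge1/2$, the values of $1-z^N$ on $[0,k]$ cover $[1/2,1]$. So (9) with $b=1$ gives $|P|\le e^{L(3B)+\mathcal O(r)}$ on $[1/2,1]$. The Bernstein–Walsh bound for $P$, together with (9), yields
$$L(b)\le L(3B)+\mathcal O(rb).$$
Taking $b=6B$ and using (5) gives $L(3B)\le L(6B)\lesssim r$. This proves (4).

### A.4 The case $\tau\ge A_0r$

Consider the segment
$$S=\{\cos\phi-v\sin\phi:\ 1/4\le v\le1/2\}\subset[-k,k].$$
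On it, $C(z)=\mathcal C(v)$ traces a fixed arc $\gamma$ of the unit circle, and $|z|^N\le(1-\frac14\sin\phi)^N\le e^{-\tau/13}$. In particular $|w^j-C^j|\le2^je^{-\tau/13}$ on $S$.

Let $\Theta$ be the maximum of $|c_0+2\operatorname{Re}p|$ on the unit circle, so that $|c_j|\le\Theta$. On that circle, $u^r(c_0+2\operatorname{Re}p(u))$ is a polynomial of degree at most $2r$. The Bernstein–Walsh bound for $\gamma$ gives, with an absolute $A_1$,
$$\Theta\le e^{A_1r}\big(1+2^{r+2}e^{-\tau/13}\Theta\big).$$
For a large enough absolute $A_0$, this forces $\Theta\le2e^{A_1r}$. Then $\log^+M(2)\lesssim r$, and (6) proves (4).

### A.5 The case $1<\tau<A_0r$

By (6), it suffices to prove
$$\log^+M(2)\lesssim rs.\tag{10}$$
We may assume $M(2)\ge1$, so that $|c_0|\le3M(2)$. Put $R=162e^{12B}$ and $\nu=\log(M(R)/M(2))$. Then $0\le\nu\lesssim r$.

*A bound from the ellipse.* Lemma 7 gives $L(6B)\le\log(5M(R))$. By Lemma 8 and (5),
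$$\log M(2)\le L(6B)+\log(1/\vartheta)\lesssim s^2(\nu+1+\log\tau).$$
Since $s^2\le2\tau$, we have $s(1+\log\tau)\lesssim\tau\lesssim r$. Hence
$$\log M(2)\lesssim s^2\nu+rs,\qquad s\lesssim r.\tag{11}$$
This proves (10) when $s$ is bounded. From now on, $s=\phi\sqrt N$ exceeds a large absolute constant.

*A bound from a disc.* The Möbius map $\zeta=ie^{i\phi}C(z)$ satisfies
$$\operatorname{Re}\zeta=\frac{(1-|z|^2)\sin\phi}{|z-e^{i\phi}|^2}.$$
It maps the unit disc onto the right half-plane, and turns $z\mapsto\bar z$ into $\zeta\mapsto1/\bar\zeta$. We regard $z$, $w$ and $F$ as functions of $\zeta$. For $q>1$, let
$$D_q=\{\zeta:1+|\zeta|^2\le2q\operatorname{Re}\zeta\}.$$
This is the disc with center $q$ and radius $\sqrt{q^2-1}$, and it is invariant under $\zeta\mapsto1/\bar\zeta$. On it,
$$1-|z|^2=\frac{4\sin\phi\operatorname{Re}\zeta}{|C-1|^2}\ge\frac{2\sin\phi\operatorname{Re}\zeta}{1+|\zeta|^2}\ge\frac{\sin\phi}q.$$
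As $N\sin\phi\ge4s^2/\pi^2$, on $D_{2s}$ we obtain
$$|z|^N\le e^{-s/10},\qquad|w|\le8s,\qquad|ie^{i\phi}w-\zeta|\le4se^{-s/10}<1.$$
By Rouché's theorem, the image of $D_s$ under $ie^{i\phi}w$ contains the disc $|u-s|\le s-2$. With $\Lambda=\max_{D_s}|p\circ w|$, the Bernstein–Walsh bound gives
$$M(\rho)\le\Lambda\Big(\frac{s+\rho}{s-2}\Big)^r\qquad(\rho>0).\tag{12}$$

If $\Lambda\le8M(2)$, then (12) gives $\nu\lesssim1+r/s$, and (11) proves (10).

Suppose instead that $\Lambda>8M(2)$. At a point where $\Lambda$ is attained, $|w(z)|>2$. In the unit disc $|w(z)w(\bar z)|\le4$, because $|C(z)C(\bar z)|=1$. So at this point $|w(\bar z)|<2$, and
$$|F(z)|\ge\Lambda-4M(2)\ge\Lambda/2.$$
On the other hand, (12) gives $|F|\le5M(8s)\le\Lambda e^{\mathcal O(r)}$ on $D_{2s}$.

In the coordinate $\xi=(\zeta-1)/(\zeta+1)$, the set $D_q$ is the disc $|\xi|\le\rho_q=\sqrt{(q-1)/(q+1)}$. Let $m(\rho)=\log\max_{|\xi|\le\rho}|F|$. We have just shown that
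$$m(\rho_s)\ge\log M(2)\ge0,\qquad m(\rho_{2s})-m(\rho_s)\lesssim r.$$
Moreover $\rho_s\ge0.9$ and $\log(\rho_{2s}/\rho_s)\ge1/(2s)$. Since $m$ is convex in $\log\rho$,
$$m(\rho_s)-m(0.7)\lesssim rs.\tag{13}$$

On the segment $S$ of A.4, $\zeta=e^{i\alpha}$ with $\alpha=\pi/2+\phi-2\arctan(1/v)$. This angle covers an interval longer than $25^\circ$ inside $(-62^\circ,62^\circ)$. Thus $\xi=i\tan(\alpha/2)$ covers a subsegment of $[-0.7i,0.7i]$ of length at least $1/5$, on which $|F|\le1$.

Every such segment contains one from a fixed finite list. Its harmonic measure in $|\xi|<0.9$ is therefore at least an absolute $\delta\in(0,1)$ throughout $|\xi|\le0.7$. The two-constants theorem gives $m(0.7)\le(1-\delta)m(\rho_s)$. With (13), this yields $m(\rho_s)\lesssim rs$, and (10) follows. The proof of (4) is complete.

### A.6 End of the proof

Suppose $\kappa\ge1/2$, so that $k=\kappa$ and $\|g\|=1$. For $y\le Y$, convexity and (4) give
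$$\ell(y)\le\frac yY\,L(6B)\lesssim r\sqrt N\,y.$$
For $Y\le y\le1/2$, the corresponding $b$ is at most $Ny^2$, and $s\lesssim\sqrt N\,y$. So (4) gives $\ell(y)\lesssim r(\sqrt N\,y+Ny^2)$.

Suppose $\kappa<1/2$, so that $k=1/2$. The ellipse $\mathcal E_1$ contains the disc $|z|\le\sqrt3/2$. By (4),
$$\max_{|z|\le\sqrt3\rho}|F|\le e^{\mathcal O(r\sqrt N)}\max_{|z|\le\rho}|F|$$
holds for $\rho=1/2$. By Hadamard's three circles theorem, it also holds for $\rho=\kappa$.

The ellipse $\kappa\cos(\theta+iy)$ encloses $|z|\le\kappa$ when $y=0.9$, and lies in $|z|\le\sqrt3\kappa$ when $y=1.1$. Hence the convex function $y\mapsto\log\max_\theta|F(\kappa\cos(\theta+iy))|$ increases by $\mathcal O(r\sqrt N)$ on $[0.9,1.1]$. Its slope on $[0,0.9]$ is therefore $\mathcal O(r\sqrt N)$, and its value at $0$ is $\log\|g\|$. ∎

## Appendix B. Proof of Theorem 5

Put $\eta=\log(1/\epsilon)$. Clearly $n^*\le rN$. For $y=\sqrt{(r+\eta)/(rN)}$, the exponent in Theorem 3 is at most $2A(r+\eta)$. If $n\ge(2A+1)\sqrt{rN(r+\eta)}$, then (1) gives
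$$E_n(g)\le\frac8\pi e^{-r-\eta}\|g\|\le\epsilon\|g\|.$$
This proves the upper bound.

By continuity, $E_{n^*}(g)\le\epsilon\|g\|$ also holds for the limits (3). We use two of them.

First take $P=T_r$. Some trigonometric polynomial $q$ of degree at most $n^*$ is within $1/10$ of $T_r(\cos^N\theta)$. Choose $\theta_1\in(0,\pi/2)$ with $\cos^N\theta_1=\cos\frac\pi{3r}$. The function $-t^{-2}\log\cos t$ increases from $1/2$ on $(0,\pi/2)$, so
$$N\theta_1^2/2\le-\log\cos\frac\pi{3r}\le\frac{\log2}{r^2}.$$
Thus $\theta_1<1.2/(r\sqrt N)$. The target equals $1$ at $0$ and $1/2$ at $\theta_1$. Bernstein's inequality $\max|q'|\le n^*\max|q|$ gives $0.3\le1.1\,n^*\theta_1$, and so $n^*\ge r\sqrt N/5$.

Next take $P(u)=u^r$, and put $d=rN$. Some polynomial of degree at most $n^*$ is within $\epsilon$ of $x^d$ on $[-1,1]$. It is bounded by $2\epsilon$ for $|x|\le e^{-\eta/d}$, and is at least $0.9$ at $x=1$. The Bernstein–Walsh bound and $\operatorname{arcosh}e^t\le t+\sqrt{2t}$ give
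$$\frac\eta2\le\log\frac{0.45}\epsilon\le n^*\Big(\frac\eta d+\sqrt{\frac{2\eta}d}\Big).$$
Hence $n^*\gtrsim\min\{rN,\sqrt{rN\eta}\}$. Since $r\sqrt N\le rN$, the two lower bounds together give the stated order. ∎

## Appendix C. Proof of Theorem 6

Constants here depend on $\psi$ and $\epsilon$.

*Lower bound.* Choose $v_1,v_2$ with $|\psi(v_1)-\psi(v_2)|>2\epsilon$. For large $H$, both $v_1/H$ and $v_2/H$ lie in $[0,2]$. Any $g$ within $\epsilon$ of $\psi(H\,\cdot)$ then has $\|g'\|\gtrsim H$ and $\|g\|\lesssim1$. Corollary 4 gives $r^2N\gtrsim H$.

*Upper bound.* Choose a Lipschitz function $\psi_1$ within $\epsilon/3$ of $\psi$ that is constant on $[V,\infty)$ for some $V>0$. Let $N$ be odd, and suppose that $\beta=H/N\ge2V$. Using the real root, define
$$\Phi(\theta)=H\big(1-(\cos\theta)^{1/N}\big).$$
This function is continuous, even, and increasing on $[0,\pi]$. On $[0,\pi/2]$, Bernoulli's inequality gives $\Phi\ge\beta(1-\cos\theta)$.

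It follows that any $\theta\in[0,\pi]$ with $\Phi(\theta)\le V$ satisfies $\theta\le\pi/3$ and $\sin^2\theta\le2V/\beta$. At such points,
$$0\le\Phi'(\theta)=\beta\sin\theta\,(\cos\theta)^{1/N-1}\le\sqrt{8V\beta}.$$
So $\psi_1\circ\Phi$ has Lipschitz constant $\mathcal O(\sqrt\beta)$. By Jackson's theorem, there is $\delta>0$ such that, whenever $\beta\le\delta r^2$, some real $P$ of degree at most $r$ satisfies $|P(\cos\theta)-\psi_1(\Phi(\theta))|\le\epsilon/3$ for all $\theta$.

Substituting $\cos\theta=(1-\lambda)^N$ gives $\Phi=H\lambda$. Hence $P((1-\lambda)^N)$ is within $2\epsilon/3$ of $\psi(H\lambda)$ on $[0,2]$. By (3), some member of $\mathcal J_{r,N-1}$ is within $\epsilon$.

Finally, take $N$ to be the least odd integer with $N\ge H/(\delta r^2)$. Then $\min\{H,\delta r^2/3\}\le\beta\le\delta r^2$. Both conditions on $\beta$ hold once $H\ge2V$ and $\delta r^2\ge6V$, and $N\le2+H/(\delta r^2)$. ∎
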